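# John's ellipsoid theorem and convex functions on Riemannian manifolds of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A version of John's ellipsoid theorem is proved for complete $n$-dimensional Riemannian manifolds with sectional curvature in $[-\kappa,\kappa]$. Every convex body of diameter $D$ lies between the exponential images of an ellipsoid, centered at the origin of a tangent space, and of its dilate by $A^n(1+\sqrt\kappa D)$, where $A$ is an absolute constant. Each of the two factors is needed. In particular, the optimal ratio, which is $n$ in Euclidean space, grows exponentially with $n$ as soon as any curvature is allowed. We also obtain inscribed simplices, and estimates for convex functions and their Dini derivatives, with constants independent of the shape of the body.

*Keywords:* John ellipsoid; Convex sets; Convex functions; Dini derivative; Riemannian manifolds

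## 1. Introduction

Much of convex analysis has been carried over to Riemannian manifolds by arguments that examine one geodesic at a time. Ferreira's characterizations of Lipschitz and convex functions by the Dini derivative [8] belong to this program. In Section 4 of that paper he points to a step of a different nature. To bound a convex function on $\mathbb R^n$, one surrounds a point by a simplex and applies Jensen's inequality, and he knew of no Riemannian counterpart of these tools.

Jensen's inequality for iterated geodesic combinations is now available, see [2]. The harder question is how much of a convex set a simplex, or an ellipsoid, can occupy. In $\mathbb R^n$ the answer is John's theorem [10]: every convex body lies between two concentric homothetic ellipsoids with ratio $n$. This is what allows estimates and algorithms for convex functions to be independent of the shape of the domain.

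The purpose of this paper is to find what becomes of John's theorem in the presence of curvature. Let $M$ be a complete $n$-dimensional Riemannian manifold with sectional curvature in $[-\kappa,\kappa]$, and let $K\subset M$ be a compact convex set with nonempty interior and diameter $D$. We prove in Theorem 1 that there are $p\in K$ and an ellipsoid $E\subset T_pM$, centered at the origin, such that

$$\exp_p(E)\subset K\subset \exp_p(\lambda E),\qquad \lambda=A^n(1+\sqrt\kappa D), \tag{1}$$

where $A$ is an absolute constant. No bound on the injectivity radius or on derivatives of the curvature is needed. The inner set lies in a geodesic polytope with $2n$ vertices in $K$. If $A^n$ is replaced by a larger dimensional constant, the polytope can be taken to be a simplex.

The exponential factor cannot be avoided. In Theorem 2 we construct, for $n\ge2000$ and every $\kappa>0$, a Hadamard manifold with curvature in $[-\kappa,0)$ and a convex body of diameter at most $3$ for which the inclusions in (1) force $\lambda>2^{n/20}$. Thus John's constant does not tend to its Euclidean value as the curvature tends to zero. Hyperbolic simplices show that the linear dependence on $\sqrt\kappa D$ is also necessary.

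The difficulty in (1) comes from thin sets. In normal coordinates a geodesic can differ from a segment by about $\kappa D^3$, and the thickness of $K$ may be far smaller than this. In constant curvature a geodesic map removes the error, but by Beltrami's theorem such maps exist in no other case.

Several earlier works are related to ours. Criscitiello, Martínez-Rubio and Boumal [6] use geodesic maps for an ellipsoid method in constant curvature. For general manifolds they propose the sets $\exp_p(E)$ as substitutes for ellipsoids and describe the obstacles to working with them. Sets of this form also arise from self-concordant barriers, when such a barrier is available; see Hirai, Nieuwboer and Walter [9]. Criscitiello, Nieuwboer and Walter [7] show that negative curvature obstructs good barriers on large domains. Rusciano [15] proves a centerpoint theorem on Hadamard manifolds. On the geometric side, Cheeger and Gromoll [5] describe the qualitative structure of convex sets, and Lytchak and Petrunin [13] show how far it generically is from the Euclidean one. Perelman [14] compares the volume of a nonnegatively curved space with a product of widths, and our use of successive scales is in the spirit of his work. We know of no earlier version of (1) in variable curvature with a ratio independent of the shape of $K$.

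Section 1.1 fixes the terminology. Section 2 studies convex subsets of a small ball, and Section 3 contains the proof of (1). The lower bounds are proved in Section 4. Section 5 gives the consequences for convex functions, and Section 6 discusses what is left open.

### 1.1. Notation and auxiliary results

The facts from Riemannian geometry that we use can be found in [16]. Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge2$.

As in [8], a set $K\subset M$ is *convex* if it contains every minimal geodesic joining two of its points. A *convex body* is a compact convex set with nonempty interior. A function $f:K\to\mathbb R$ is *convex* if it is convex along minimal geodesics. Since $f$ is finite, it is then convex along every geodesic lying in $K$. Its lower Dini derivative at an interior point $p$ is

$$f'(p,v)=\liminf_{t\to0^+}\frac{f(\exp_p tv)-f(p)}{t}.$$

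Ellipsoids in tangent spaces are always centered at the origin, and a set $S$ is *symmetric* if $S=-S$.

**Definition 1.** Let $K$ be a compact convex set. The *geodesic polytope* with vertices $q_1,\dots,q_N\in K$ is the smallest closed set $\Delta\subset K$ that contains these points and contains every geodesic segment lying in $K$ whose end points are in $\Delta$. If $N=n+1$, we call $\Delta$ a *simplex*.

In a Hadamard manifold, $\Delta$ is the closed convex hull of its vertices.

We shall use the Poincaré–Miranda theorem [12] in the following form. Suppose that $\Phi:[-1,1]^n\to\mathbb R^n$ is continuous and that $\pm\Phi_j(t)\ge c_j>0$ whenever $t_j=\pm1$. Then the image of $\Phi$ contains $\prod_j[-c_j,c_j]$.

We also need a classical observation going back to Tietze and Nakajima.

**Lemma 1.** *Let $K$ be a compact connected subset of a Riemannian manifold. Suppose that $K$ contains the minimal geodesic between any two sufficiently close points of $K$. Then any two points of $K$ are joined by a geodesic lying in $K$.*

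**Proof.** By connectedness the points are joined by a broken geodesic in $K$. By compactness there is a shortest curve among those joining them in $K$. The hypothesis implies that its short subarcs are minimal geodesics. □

## 2. Convex sets in a small ball

In this section we show that a small convex set, seen from any of its points, is nearly convex at every scale. We use this to choose axes and a center for the set.

Assume that $|\sec|\le\kappa$. Fix $o\in M$ and $\rho>0$ with $10\rho\sqrt\kappa\le1$. By Rauch's theorem, $\exp_o$ is a local diffeomorphism on the ball of radius $10\rho$ in $T_oM$. Give this ball the pulled back metric, write $o$ for its origin, and let $U$ be the closed ball of radius $\rho$. Until Theorem 1, distances and geodesics refer to this metric.

We recall some standard properties of $U$, see [4,11]. The function $d(o,\cdot)$ is the norm, and its square is convex. Hence any $p,q\in U$ are joined by a minimal geodesic $\gamma_{pq}:[0,1]\to U$. This is the only geodesic in $U$ joining them. Indeed, lifting by $\exp_p$ the broken radial paths from $p$ through $o$ to $q$ gives a smooth right inverse $\exp_p^{-1}$ on $U$, with values of norm less than $3\rho$, which vanishes at $p$. By uniqueness of lifts, it sends the end point of any geodesic in $U$ starting at $p$ to its initial velocity. Finally, $d^2(\cdot,q)$ is strictly convex on $U$, and its gradient at $p$ is $-2\exp_p^{-1}q$.

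Identify all tangent spaces of $U$ with $\mathbb R^n$ by parallel translation along radial geodesics, and put

$$L(p,q)=\exp_p^{-1}q\in\mathbb R^n .$$

The next lemma is a form of Karcher's Jacobi field estimates [11].

**Lemma 2.** *There is an absolute constant $c_0\ge100$ with the following property. If $c_0\kappa\rho^2\le\delta\le1/9$, then the differential of $L(p,\cdot)$ differs from the identity by at most $\delta$ in operator norm, and*

$$\|L(p,r)-L(p,q)-L(q,r)\|\le\delta\min\{d(p,q),d(q,r)\},\qquad \forall\,p,q,r\in U. \tag{2}$$

**Proof.** All implied constants are absolute. By polarization, the curvature tensor has operator norm $O(\kappa)$. Integrating it along radial geodesics shows that the connection form of our frame has norm $O(\kappa\rho)$. Thus parallel translation along any $\gamma_{pq}$ is $I+O(\kappa\rho^2)$ in this frame.

Let $p$ and $q$ move with velocities $\dot p$ and $\dot q$. The covariant derivative of $\exp_p^{-1}q$ is $J'(0)$, where $J$ is the Jacobi field along $\gamma_{pq}$ with end values $\dot p$ and $\dot q$. In a parallel frame, $\|J''\|=O(\kappa\rho^2)\|J\|$. Therefore

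$$\frac{d}{dt}L(p,q)=\dot q-\dot p+O(\kappa\rho^2)\big(\|\dot p\|+\|\dot q\|\big).$$

This proves the first statement. The velocity of $\gamma_{pq}$ is everywhere $L(p,q)+O(\kappa\rho^2)d(p,q)$. Integrating the derivative of $L(\cdot,r)$ along $\gamma_{pq}$ therefore gives (2) with $d(p,q)$ on the right. Integrating the derivative of $L(p,\cdot)$ along $\gamma_{qr}$ gives it with $d(q,r)$. □

From now on $\delta$ is as in Lemma 2. The point of the next estimate is that its error does not depend on $q$.

**Corollary 1.** *For $x,p,q\in U$ and $t\in[0,1]$,*

$$\|L(x,\gamma_{pq}(t))-(1-t)L(x,p)-tL(x,q)\|\le2\delta\, d(x,p).$$

**Proof.** Apply (2) to the triples $(x,p,\gamma_{pq}(t))$ and $(x,p,q)$, and use $L(p,\gamma_{pq}(t))=tL(p,q)$. □

Let $K\subset U$ be compact and convex. For $p\in K$, let $C_p\subset\mathbb R^n$ be the ordinary convex hull of $L(p,K)$. It is compact, contains $0$, and depends continuously on $p$ in the Hausdorff metric.

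**Lemma 3.** *For every $p\in K$ and $u\in C_p$ there is $q\in K$ such that $\|L(p,q)-u\|\le3\delta\|u\|$.*

**Proof.** Choose $q\in K$ minimizing the norm of $e=u-L(p,q)$. Comparison with $q=p$ gives $\|e\|\le\|u\|$, so $d(p,q)\le2\|u\|$. Let $T$ be the differential of $L(p,\cdot)$ at $q$, and set $\xi=T^*e$.

For $r\in K$ the geodesic $\gamma_{qr}$ lies in $K$, so minimality gives $\langle\xi,L(q,r)\rangle\le0$. By (2),

$$\langle\xi,L(p,r)-L(p,q)\rangle\le2\delta\|\xi\|\|u\|,\qquad\forall\, r\in K.$$

Taking convex combinations, we get $\langle\xi,e\rangle\le2\delta\|\xi\|\|u\|$. Since $\|T-I\|\le\delta$, this yields

$$(1-\delta)\|e\|^2\le2\delta(1+\delta)\|e\|\|u\|,$$

and the statement follows. □

Given an orthonormal basis $e_1,\dots,e_n$, let $V_j$ be the span of $e_1,\dots,e_j$ and let $\pi_j$ be the orthogonal projection onto $V_j$. In particular $\pi_0=0$.

**Definition 2.** Let $B\ge1$. An orthonormal basis and numbers $a_1\ge\dots\ge a_n>0$ form a *$B$-adapted system* for $K$ if, for all $p\in K$ and all $j$:

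(i) $\|u\|\le2a_j$ whenever $u\in C_p$ and $\pi_{j-1}u=0$;

(ii) $\|\xi\|\le B/a_j$ whenever $\xi\in V_j$ and $|\langle\xi,u\rangle|\le1$ for all $u\in C_p$.

Condition (ii) with $j=n$ implies that each $C_p$ has nonempty interior.

**Lemma 4.** *If $\delta\le3^{-n-1}$, then every convex body $K\subset U$ has a $(4\cdot3^n)$-adapted system.*

**Proof.** The set $\mathcal D=L(K\times K)$ is compact and contains a neighborhood of $0$. Choose $v_1,\dots,v_n$ successively, taking for $v_j$ a longest vector $v\in\mathcal D$ such that

$$\operatorname{dist}(v,V_{j-1})\ge\|v\|/2,\qquad V_{j-1}=\operatorname{span}(v_1,\dots,v_{j-1}).$$

Put $a_j=\|v_j\|$, and obtain $e_1,\dots,e_n$ by the Gram–Schmidt process. Then $a_1\ge\dots\ge a_n>0$.

For (i), Lemma 3 gives $v\in\mathcal D$ with $\|v-u\|\le3\delta\|u\|\le\|u\|/3$. Then $\operatorname{dist}(v,V_{j-1})\ge2\|u\|/3\ge\|v\|/2$. Hence $2\|u\|/3\le\|v\|\le a_j$.

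For (ii), let $i\le j$ and write $v_i=L(q,r)$ with $q,r\in K$. By (2), $v_i$ is within $\delta a_i$ of $L(p,r)-L(p,q)$. Hence

$$|\langle\xi,v_i\rangle|/a_i\le\eta:=2/a_j+\delta\|\xi\|.$$

Since $v_i\in V_i$ and $|\langle v_i,e_i\rangle|\ge a_i/2$, we get $|\langle\xi,e_i\rangle|\le2\eta+2\|\pi_{i-1}\xi\|$. Thus $\|\pi_i\xi\|\le3\|\pi_{i-1}\xi\|+2\eta$, and so $\|\xi\|\le3^n\eta$. As $3^n\delta\le1/2$, we conclude that $\|\xi\|\le4\cdot3^n/a_j$. □

Fix an orthonormal basis. For a convex body $C\subset\mathbb R^n$, define $c=\operatorname{cen}(C)$ one coordinate at a time: $c_j$ is the midpoint of the interval

$$\{u_j:\ u\in C,\ u_i=c_i\text{ for all } i<j\}.$$

By induction, $\pi_jc$ is an interior point of $\pi_jC$ in $V_j$. Sections of a convex body through interior points vary continuously, so $\operatorname{cen}$ is continuous in the Hausdorff metric.

The next proof combines the center of mass [11] with a partition of unity argument in the manner of Browder [3].

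**Lemma 5.** *If every $C_p$ has nonempty interior, then $\operatorname{cen}(C_x)=0$ for some $x\in K$.*

**Proof.** Suppose that $Z(p)=\operatorname{cen}(C_p)$ never vanishes. Since $Z(p)\in C_p$, for each $p$ there is $q\in K$ with $\langle Z(p),L(p,q)\rangle>0$. By compactness there are $q_1,\dots,q_N\in K$ and a continuous partition of unity $\psi=(\psi_1,\dots,\psi_N)$ on $K$ such that $\langle Z(p),L(p,q_i)\rangle>0$ whenever $\psi_i(p)>0$.

For a probability vector $\mu\in\mathbb R^N$, let $b(\mu)$ minimize $\sum_i\mu_id^2(\cdot,q_i)$ on $K$. The minimizer is unique, hence continuous in $\mu$. Brouwer's theorem gives $\mu$ with $\psi(b(\mu))=\mu$.

Put $p=b(\mu)$ and $v=\sum_i\mu_iL(p,q_i)$. Minimality gives $\langle v,L(p,q_i)\rangle\le0$ for every $i$, so $v=0$. But $\mu=\psi(p)$ gives $\langle Z(p),v\rangle>0$, a contradiction. □

## 3. John's theorem on Riemannian manifolds

In this section we prove (1). We start with a Euclidean lemma about the center defined above.

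**Lemma 6.** *Let $C\subset\mathbb R^n$ be a convex body with $\operatorname{cen}(C)=0$. There are $u_j^\pm\in C$ and $\ell_j\in V_j$ such that, with*

$$N_0=0,\qquad N_j(w)=4N_{j-1}(w)+|\langle\ell_j,w\rangle|,$$

*the following statements hold for $j=1,\dots,n$:*

(i) *$\pi_{j-1}u_j^\pm=0$ and $\langle\ell_j,u_j^\pm\rangle=\pm1$;*

(ii) *$|\langle\ell_j,w\rangle|\le s+2N_{j-1}(w)$ whenever $s\ge0$ and $w\in sC$;*

(iii) *$\pi_jw\in N_j(w)\,\pi_jC$ for all $w\in\mathbb R^n$.*

*In particular,*

$$N_j(w)\le6N_{j-1}(w)+1\quad\text{and}\quad|\langle\ell_j,w\rangle|\le6^j/5,\qquad\forall\, w\in C. \tag{3}$$

**Proof.** The line $\mathbb Re_j$ meets $\pi_jC$ in a segment $[-b_je_j,b_je_j]$ with $b_j>0$. Choose $u_j^\pm\in C$ with $\pi_ju_j^\pm=\pm b_je_j$. Since $0$ is interior to $\pi_jC$, supporting hyperplanes at the ends of the segment give $\ell_j^\pm\in V_j$ with

$$\langle\ell_j^\pm,\cdot\rangle\le1\ \text{ on } C,\qquad\langle\ell_j^\pm,\pm b_je_j\rangle=1.$$

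Set $\ell_j=\ell_j^+$. Then (i) holds, and $N_j$ is a seminorm that depends only on $\pi_jw$.

Assume (iii) for $j-1$; it is trivial for the index $0$. The vector $\zeta=\ell_j^++\ell_j^-$ lies in $V_{j-1}$, and $\langle\zeta,\cdot\rangle\le2$ on $C$. Hence $|\langle\zeta,w\rangle|\le2N_{j-1}(w)$ for all $w$. If $w\in sC$, then $\langle\ell_j,w\rangle\le s$ and

$$-\langle\ell_j,w\rangle=\langle\ell_j^-,w\rangle-\langle\zeta,w\rangle\le s+2N_{j-1}(w).$$

This is (ii).

Now take any $w$ and put $s=N_{j-1}(w)$. Choose $u\in sC$ with $\pi_{j-1}u=\pi_{j-1}w$. By (ii), $|\langle\ell_j,u\rangle|\le3s$. Therefore

$$\pi_j(w-u)=\langle\ell_j,w-u\rangle\, b_je_j\in\big(|\langle\ell_j,w\rangle|+3s\big)\pi_jC.$$

Adding $\pi_ju$ proves (iii) for $j$. Finally, (3) follows from (ii) with $s=1$ and induction. □

**Proposition 1.** *Let $K\subset U$ be a compact convex set with a $B$-adapted system, and suppose that $\delta\le72^{-n-1}/B$. Then there are $x\in K$, a symmetric parallelepiped $Q$ and a geodesic polytope $\Delta\subset K$ with $2n$ vertices such that*

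$$Q\subset L(x,\Delta)\subset L(x,K)\subset12^nQ.$$

**Proof.** Take $x$ from Lemma 5 and apply Lemma 6 to $C_x$. The vectors $\ell_j$ form a basis, by Lemma 6(i). Define

$$Q=\{w:\ |\langle\ell_j,w\rangle|\le12^{j-n}/4\ \text{ for all } j\}.$$

By (3), $C_x\subset12^nQ$. By (3) and Definition 2,

$$\|u_j^\pm\|\le2a_j,\qquad\|\ell_j\|\le\frac{6^nB}{5a_j}. \tag{4}$$

Lemma 3 gives points $p_j^\pm\in K$ such that

$$\|L(x,p_j^\pm)-u_j^\pm\|\le6\delta a_j,\qquad d(x,p_j^\pm)\le3a_j. \tag{5}$$

Let $\Delta$ be the geodesic polytope with these $2n$ vertices. It remains to show that $Q\subset L(x,\Delta)$.

Let $c_j:[-1,1]\to\Delta$ be the geodesic from $p_j^-$ to $p_j^+$, and put

$$u_j(t)=\tfrac{1-t}2u_j^-+\tfrac{1+t}2u_j^+.$$

Then $\langle\ell_j,u_j(t)\rangle=t$, and $\langle\ell_i,u_j(t)\rangle=0$ for $i<j$. By Corollary 1 and (5), $\|L(x,c_j(t))-u_j(t)\|\le12\delta a_j$. In particular, $d(x,c_j(t))\le3a_j$.

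For $(t_1,\dots,t_n)\in[-1,1]^n$ define

$$q_0=p_1^+,\qquad q_j=\gamma_{c_j(t_j)\,q_{j-1}}(1/12),\qquad W_j=L(x,q_j).$$

The points $q_j$ lie in $\Delta$ and depend continuously on the parameters. In particular $W_j\in C_x$. Corollary 1 gives

$$W_j=\tfrac1{12}W_{j-1}+\tfrac{11}{12}u_j(t_j)+R_j,\qquad\|R_j\|\le18\delta a_j. \tag{6}$$

For $i\le j$ we have $a_j\le a_i$. So (4) and the bound on $\delta$ imply

$$|\langle\ell_i,R_j\rangle|\le12^{-n-1}\quad(i\le j),\qquad\text{and hence}\qquad N_j(R_j)\le\tfrac12. \tag{7}$$

For $i>j$ this argument gives no useful bound on $\langle\ell_i,R_j\rangle$. Those errors are controlled instead by the convexity of $K$, through the inclusions $W_j\in C_x$. Indeed, (3), (6) and (7) give

$$N_j(W_j)\le\tfrac1{12}\big(6N_{j-1}(W_{j-1})+1\big)+\tfrac{11}{12}+\tfrac12=\tfrac12N_{j-1}(W_{j-1})+\tfrac32 .$$

Thus $N_j(W_j)\le3$ for every $j$, and Lemma 6(ii) yields $|\langle\ell_j,W_{j-1}\rangle|\le7$.

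Iterating (6) from $j$ to $n$, we obtain

$$\langle\ell_j,W_n\rangle=12^{j-n}\Big(\tfrac1{12}\langle\ell_j,W_{j-1}\rangle+\tfrac{11}{12}t_j\Big)+\sum_{i=j}^n12^{i-n}\langle\ell_j,R_i\rangle.$$

By (7), the last sum has absolute value at most $12^{-n}\le12^{j-n}/12$. Therefore, when $t_j=\pm1$,

$$\pm\langle\ell_j,W_n\rangle\ge12^{j-n}\Big(\tfrac{11}{12}-\tfrac7{12}-\tfrac1{12}\Big)=\frac{12^{j-n}}4.$$

By the Poincaré–Miranda theorem, $W_n$ takes every value in $Q$. □

**Proposition 2.** *There are positive constants $\delta_n$ and $\lambda_n$, depending only on $n$, with the following property. If $\delta\le\delta_n$ and $K\subset U$ is a convex body, then there are $x'\in K$, a symmetric parallelepiped $Q'$ and a simplex $\Delta'\subset K$ such that*

$$Q'\subset L(x',\Delta')\subset L(x',K)\subset\lambda_nQ'.$$

**Proof.** Take the adapted system of Lemma 4, and keep the notation of the preceding proof. Put $G=4\cdot18^n$, so that $\|\ell_i\|\le G/a_i$. Then Lemma 6(i) gives $|\langle u_i^+,e_i\rangle|\ge a_i/G$.

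Let $\Delta'$ be the simplex with vertices $x,p_1^+,\dots,p_n^+$. For $p\in\Delta'$, let $C'_p\subset C_p$ be the convex hull of $L(p,\Delta')$. We claim that the same system is $B'$-adapted for $\Delta'$, with $B'=2(3G)^n$. Condition (i) of Definition 2 is inherited from $K$.

For condition (ii), let $\xi\in V_j$ satisfy $|\langle\xi,\cdot\rangle|\le1$ on $C_p'$. By (2) and (5), $u_i^+$ is within $9\delta a_i$ of $L(p,p_i^+)-L(p,x)$. Thus, for $i\le j$,

$$|\langle\xi,u_i^+\rangle|/a_i\le\eta:=2/a_j+9\delta\|\xi\|.$$

Since $\pi_{i-1}u_i^+=0$ and $\|u_i^+\|\le2a_i$, it follows that $|\langle\xi,e_i\rangle|\le G(\eta+2\|\xi-\pi_i\xi\|)$. Hence

$$\|\xi-\pi_{i-1}\xi\|\le(2G+1)\|\xi-\pi_i\xi\|+G\eta.$$

Descending from $i=j$ gives $\|\xi\|\le(3G)^n\eta/2$. The claim follows provided $9(3G)^n\delta\le1$.

For $\delta_n$ small enough, Proposition 1 now applies to $\Delta'$. Denote by $x'$, $Q'$, $\ell_j'$ and $N_j'$ the objects in its proof. Then $Q'\subset L(x',\Delta')$, and $\|\ell'_j\|\le G'/a_j$ with $G'=6^nB'$.

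Let $w\in C_{x'}$ and put $s=N'_{j-1}(w)$. By Lemma 6 there is $u\in sC'_{x'}$ with $\pi_{j-1}(w+u)=0$, and it satisfies $|\langle\ell_j',u\rangle|\le3s$. Since $w+u\in(1+s)C_{x'}$, Definition 2(i) for $K$ gives $\|w+u\|\le2(1+s)a_j$. So $|\langle\ell_j',w\rangle|\le2G'(1+s)+3s$, and

$$1+N_j'(w)\le(2G'+7)\big(1+N'_{j-1}(w)\big).$$

Hence $C_{x'}\subset\lambda_nQ'$ with $\lambda_n=4\cdot12^n(2G'+7)^n$. □

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $M$ be a complete $n$-dimensional Riemannian manifold with $|\sec|\le\kappa$, and let $K\subset M$ be a convex body of diameter $D$. Put $\lambda=A^n(1+\sqrt\kappa D)$. Then there are $p\in K$, an ellipsoid $E\subset T_pM$ and a geodesic polytope $\Delta\subset K$ with $2n$ vertices such that*

$$\exp_p(E)\subset\Delta\subset K\subset\exp_p(\lambda E).$$

*More precisely, $\lambda E$ contains $\gamma'(0)$ for every minimal geodesic $\gamma:[0,1]\to M$ from $p$ to a point of $K$.*

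*If $A^n$ is replaced by a suitable constant depending only on $n$, the same statements hold with a simplex $\Delta$.*

**Proof.** Choose $o$ in the interior of $K$, and put

$$\delta=\frac{72^{-n-1}}{4\cdot3^n},\qquad\rho=\frac{D}{1+D\sqrt{c_0\kappa/\delta}}.$$

Then $c_0\kappa\rho^2\le\delta$. Construct $U$ as in Section 2, and let $P:U\to M$ be the local isometry given by $\exp_o$. Let $\tilde K$ be the connected component of $o$ in $P^{-1}(K)$. By Lemma 1 and the uniqueness of geodesics in $U$, the set $\tilde K$ is a convex body.

Lemma 4 and Proposition 1 give $x$, $Q$ and $\tilde\Delta$ with

$$Q\subset L(x,\tilde\Delta)\subset L(x,\tilde K)\subset\lambda_0Q,\qquad\lambda_0=12^n.$$

Put $p=P(x)$, and identify $T_xU$ with $T_pM$ by $dP$. Let $\Delta\subset K$ be the geodesic polytope whose vertices are the images of those of $\tilde\Delta$. The set $\tilde K\cap P^{-1}(\Delta)$ is closed and convex, so it contains $\tilde\Delta$. Hence $\exp_p(Q)\subset\Delta$.

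Since $-L(x,o)/\lambda_0\in Q$, the radial geodesic from $o$ to $x$ continues in $U$ for a further length $d(o,x)/\lambda_0$. Thus $(1+1/\lambda_0)\,d(o,x)\le\rho$, and the distance from $x$ to $\partial U$ is at least $\rho/(\lambda_0+1)$.

Let $\gamma$ be a minimal geodesic from $p$ to a point of $K$, and put $\tau=\rho/((\lambda_0+1)D)\le1$. The arc $\gamma|_{[0,\tau]}$ lies in $K$ and has length at most $\rho/(\lambda_0+1)$. Its lift starting at $x$ therefore stays in $U$, and so in $\tilde K$. It follows that $\tau\gamma'(0)\in\lambda_0Q$.

Since $Q$ is a linear image of a cube, there is an ellipsoid $E$ with $E\subset Q\subset\sqrt nE$. The resulting ratio is

$$\frac{\sqrt n\,\lambda_0}{\tau}=\sqrt n\,\lambda_0(\lambda_0+1)\Big(1+D\sqrt{c_0\kappa/\delta}\Big)\le A^n(1+\sqrt\kappa D).$$

For the last statement, repeat the argument with Proposition 2, taking $\delta=\min\{\delta_n,1/9\}$ and $\lambda_0=\lambda_n$. □

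**Corollary 2.** *In a Hadamard manifold with $\sec\ge-\kappa$, every convex body $K$ of diameter $D$ contains $n+1$ points whose closed convex hull has volume at least $c\operatorname{vol}K$, where $c>0$ depends only on $n$ and $\sqrt\kappa D$.*

**Proof.** On the ball of radius $D$, the Jacobian of $\exp_p$ lies between $1$ and $e^{(n-1)\sqrt\kappa D}$. The simplex version of Theorem 1 therefore gives $\operatorname{vol}\Delta\ge\operatorname{vol}E$ and $\operatorname{vol}K\le e^{(n-1)\sqrt\kappa D}\lambda^n\operatorname{vol}E$. □

## 4. Lower bounds for the ratio

In this section we show that both factors in Theorem 1 are needed. For the exponential factor, we first construct a system of geodesic equations in which each new coordinate can double the acceleration of the previous one. A Riesz product makes this doubling compatible with convexity. We then obtain the system as a limit of almost flat metrics.

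Fix $n\ge2000$ and put

$$m=\Big\lfloor\frac{n-1}6\Big\rfloor,\quad k=3m,\quad r=2^{9-m},\quad\theta=\frac{2^{-k}r}{100},\quad\varphi(t)=\sqrt{t^2+r^2\theta^4}.$$

Let $\chi:\mathbb R\to[-1,1]$ be a smooth $2$-periodic function that equals $(-1)^i$ on $[i+\theta,i+1-\theta]$ for each integer $i$. Write points of $\mathbb R^n$ as $(s,y,z)\in\mathbb R\times\mathbb R^{n-1-k}\times\mathbb R^k$, and note that $n-1-k\ge k$. For $1\le j\le k$ define

$$\chi_j=\chi(2y_j/r),\qquad\Pi_0=1,\qquad\Pi_j=\prod_{i=1}^j\big(1+\chi_i\varphi'(z_i)\big),\qquad A_j=2\chi_j\Pi_{j-1}.$$

Then $0<\Pi_j\le2^j$. The model equations are

$$s''=0,\qquad y''=0,\qquad z_j''=A_j\,(s')^2. \tag{8}$$

Since $A_j$ depends only on $y,z_1,\dots,z_{j-1}$, the system is solved by successive integrations. Its solutions exist for all time, and any two points are joined by a solution on $[0,1]$. Once an initial point is fixed, $\gamma_w$ denotes the solution with initial velocity $w$. Note that $\gamma_{cw}(t)=\gamma_w(ct)$.

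Define

$$F=s^2+\|y\|^2+\sum_{j=1}^k\varphi(z_j),\qquad K=\{F\le1\}.$$

Because $\varphi'(z_j)A_j=2(\Pi_j-\Pi_{j-1})$, along every solution of (8) we have

$$F''=2\Pi_k(s')^2+2\|y'\|^2+\sum_j\varphi''(z_j)(z_j')^2. \tag{9}$$

This is a positive definite quadratic form in the velocity. In the same way, the functions $G_j^\pm=s^2+\sum_{i<j}\varphi(z_i)\pm z_j$ satisfy

$$|G_j^\pm|\le F,\qquad(G_j^\pm)''\ge2\Pi_{j-1}(1\pm\chi_j)(s')^2\ge0. \tag{10}$$

**Lemma 7.** *For every initial point in $K$ there is $w$ with $\|w\|_\infty\le r$ and $F(\gamma_w(1))>1$.*

**Proof.** Choose signs $\sigma_j$ with $\sigma_jz_j(0)\ge0$, and take $z_j'(0)=\sigma_jr$.

Next we choose the velocities of $Y_j=2y_j/r$ for $j\le k$. Call $j$ *aligned* if $Y_j(0)\in[i,i+1]$ for an integer $i$ with $(-1)^i=\sigma_j$. In that case let $Y_j$ move linearly so that $Y_j(1)=i+1/2$. Then

$$\sigma_j\chi_j=1\quad\text{on }[2\theta,1].$$

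Otherwise $Y_j(0)\in(i,i+1)$ with $(-1)^i=-\sigma_j$. Let $Y_j$ move linearly so as to cross a farthest end of this interval at time $2/3$. Its speed lies in $[3/4,3/2]$, so

$$\sigma_j\chi_j=-1\quad\text{on }[2\theta,\tfrac23-2\theta],\qquad\sigma_j\chi_j=1\quad\text{on }[\tfrac23+2\theta,1].$$

In both cases $|y_j'|\le r$. The remaining coordinates of $y$ are kept constant.

Finally we choose $s'=\alpha$ and an index $J$.

- If $1,\dots,2m$ are all aligned, take $J=2m$ and $\alpha=r$.
- Otherwise, let $j_*\le2m$ be the first index that is not aligned, and take $J=k$ and $\alpha=2^{-m-1}\sqrt r$.

In both cases $\alpha\le r\le1$ and $\alpha^22^{J-1}\ge64$.

We claim that $\sigma_jz_j'\ge r/2$ on $[0,1]$ for all $j\le J$. Consider the largest initial interval on which these inequalities hold. On it, for $t\ge2\theta$ and $j\le J$, we have $\sigma_jz_j\ge r\theta$, and hence

$$\sigma_j\varphi'(z_j)\ge1-\theta. \tag{11}$$

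We estimate the possible decrease of $\sigma_jz'_j$. The set $[0,2\theta]\cup[\frac23-2\theta,\frac23+2\theta]$ has length $6\theta$, and $|z_j''|\le2^k$. So this set contributes at most $0.06\,r$.

Outside this set, $\sigma_jz_j''$ can be negative only in the second case, for $j\ge j_*$ and $t<2/3$. If $j=j_*$, then $|z_j''|\le\alpha^22^{2m}=r/4$. If $j>j_*$, then by (11) the factor with index $j_*$ in $\Pi_{j-1}$ is at most $\theta$, so $|z_j''|\le2^k\theta\le r/4$.

The total decrease is therefore at most $0.31\,r$, and the claim follows by continuity.

On $[3/4,1]$ we now have $\sigma_j\chi_j=1$ and (11) for all $j\le J$. Therefore

$$\sigma_Jz_J''\ge2\alpha^2(2-\theta)^{J-1}\ge\alpha^22^{J-1}\ge64$$

on this interval. Since $\sigma_Jz_J$ and its derivative are nonnegative at $t=3/4$, we get $\sigma_Jz_J(1)\ge2$. Thus $F(\gamma_w(1))\ge2$. □

**Lemma 8.** *Let $\lambda=2^{n/20}$. There is no initial point $p\in K$ for which a symmetric convex set $S\subset\mathbb R^n$ has both of the following properties:*

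(a) *$F(\gamma_w(t))\le1$ for all $w\in S$ and $|t|\le1$;*

(b) *$w\in\lambda S$ whenever $F(\gamma_w(1))<1$.*

**Proof.** Suppose that $p$ and $S$ exist, and let $\|\cdot\|_S$ be the gauge of $S$. Note that $F(0)\le1/2$. By (b) and (a), the solution from $p$ to $0$ lies in $K$ at time $-1/\lambda$. The convexity in (9) gives

$$F(p)\le\frac{\lambda+1/2}{\lambda+1}\le1-\frac1{4\lambda}.$$

Let $e$ be a coordinate vector in the $y$ or $z$ variables. The solution with velocity $e/(10\lambda)$ is a straight line, and $F$ increases along it by less than $1/(4\lambda)$ in unit time. By (b), $\|e\|_S\le10\lambda^2$.

The points $(\pm1/2,0,0)$ lie in $\{F<1\}$, and one of them differs from $p$ by at least $1/2$ in the $s$ coordinate. By (b), there is $w\in S$ whose $s$ component has absolute value at least $1/(2\lambda)$. By (a), its $y$ components have absolute value at most $1$. By (a) and (10), the functions $G_j^\pm\circ\gamma_w$ are convex on $[-1,1]$ with values in $[-1,1]$. So their derivatives at $0$ lie in $[-2,2]$, and hence so do the $z$ components of $w$.

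The coordinate vector $e_s$ therefore satisfies

$$\|e_s\|_S\le2\lambda\big(1+20(n-1)\lambda^2\big)\le40n\lambda^3 .$$

It follows that $\|v\|_S\le50n\lambda^3\|v\|_\infty$ for every $v$. For $n\ge2000$,

$$50n\lambda^3r\le50\cdot2^{10}\,n\,2^{-n/60}<1.$$

Thus $S$ contains the vector given by Lemma 7, which contradicts (a). □

**Theorem 2.** *Let $n\ge2000$ and $\kappa>0$. There are a complete Riemannian metric on $\mathbb R^n$ with $-\kappa\le\sec<0$ and a convex body $K$, with smooth boundary and diameter at most $3$, having the following property. If $p\in K$, $\lambda>0$, and a symmetric convex set $S\subset T_p\mathbb R^n$ satisfies*

$$\exp_p(S)\subset K\subset\exp_p(\lambda S),$$

*then $\lambda>2^{n/20}$. The metric can be chosen arbitrarily close to the Euclidean one in the topology of smooth convergence on compact sets.*

**Proof.** For small $\varepsilon>0$ put

$$\varepsilon_1=\varepsilon,\qquad\varepsilon_{j+1}=e^{-1/\varepsilon_j},\qquad\mu=\sqrt\varepsilon .$$

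We use two systems of coordinates, $(s,y,z)$ and $X=(s,y,Z)$, related by $Z_j=\varepsilon_jz_j$. Fix a smooth compactly supported function $\beta(X)$ equal to $1$ for $\|X\|\le2$. Define

$$H=2\beta\sum_{j=1}^k\varepsilon_jZ_jA_j,\qquad g'=(1+H)\,ds^2+dy^2+dZ^2,\qquad g_\varepsilon=e^{2u}g',\quad u=\frac\mu2\|X\|^2.$$

Implied constants below may depend on $n$, but not on $\varepsilon$.

*The curvature.* Every derivative of $A_j$ with respect to $(y,z)$ is bounded, and $A_j$ involves only those $z_i$ with $i<j$. Also $\varepsilon_j\varepsilon_{j-1}^{-N}=O(\varepsilon)$ for each fixed $N$ and $j\ge2$. So $H$ and each of its derivatives with respect to $X$ are $O(\varepsilon)$. Hence, for small $\varepsilon$, $g_\varepsilon$ is a complete metric, and in the coordinates $X$ it converges smoothly on compact sets to the Euclidean metric.

For $g'$-orthonormal vectors $v_1,v_2$, the conformal change formula reads

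$$e^{2u}\sec_{g_\varepsilon}(v_1,v_2)=\sec_{g'}(v_1,v_2)-\sum_{i=1}^2\operatorname{Hess}_{g'}u(v_i,v_i)+\sum_{i=1}^2du(v_i)^2-\|du\|_{g'}^2 .$$

Here $\sec_{g'}=O(\varepsilon)$ and $\operatorname{Hess}_{g'}u=\mu(g'+O(\varepsilon))$, uniformly on $\mathbb R^n$. The last two terms together lie in $[-2\mu^2\|X\|^2,0]$. Therefore $-4\mu\le\sec_{g_\varepsilon}<0$ for small $\varepsilon$. In particular, $(\mathbb R^n,g_\varepsilon)$ is a Hadamard manifold.

*The geodesics.* Now work in the coordinates $(s,y,z)$ on the bounded set $\Omega=\{F<2\}$, where $\beta=1$. The metric is diagonal, with coefficients $e^{2u}(1+H)$, $e^{2u}$ and $e^{2u}\varepsilon_j^2$, where

$$H=2\sum_j\varepsilon_j^2z_jA_j,\qquad u=\frac\mu2\Big(s^2+\|y\|^2+\sum_j\varepsilon_j^2z_j^2\Big).$$

The geodesics of a diagonal metric $\sum_a g_a\,d\xi_a^2$ satisfy

$$\xi_a''=\sum_b\frac{\partial_ag_b}{2g_a}(\xi_b')^2-\sum_b\frac{\partial_bg_a}{g_a}\,\xi_a'\xi_b'.$$

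As $\varepsilon\to0$, the coefficients in the second sum tend to $0$ uniformly on $\Omega$. So do those in the first sum when $\xi_a$ is $s$ or a coordinate of $y$. For $\xi_a=z_j$ we use

$$\frac{\partial_{z_j}u}{\varepsilon_j^2}=\mu z_j\to0,\qquad\frac{\partial_{z_j}H}{2\varepsilon_j^2}=A_j+\sum_{i>j}\frac{\varepsilon_i^2}{\varepsilon_j^2}\,z_i\,\partial_{z_j}A_i\to A_j .$$

Thus the coefficients of the geodesic equations converge uniformly on $\Omega$ to those of (8).

By (9), $F$ has positive definite $g_\varepsilon$-Hessian on $\Omega$ for small $\varepsilon$. The set $K=\{F\le1\}$ is compact and connected, with smooth boundary. By Lemma 1 and the uniqueness of geodesics, it is a convex body. It lies in $\{\|X\|\le1\}$, so its diameter is at most $3$ for small $\varepsilon$.

*The ratio.* Put $\lambda=2^{n/20}$. Suppose that, along a sequence $\varepsilon\to0$, there are $p_\varepsilon\in K$ and symmetric convex sets $S_\varepsilon$ satisfying the two inclusions with ratio at most $\lambda$. We may assume that the ratio equals $\lambda$ and that $p_\varepsilon\to p\in K$ in the coordinates $(s,y,z)$. In these coordinates, let $S$ be the set of limits of convergent sequences $w_\varepsilon\in S_\varepsilon$. It is symmetric and convex.

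Let $w_\varepsilon\in S_\varepsilon$ converge to $w$. The corresponding geodesics stay in $K$ for $|t|\le1$, and they converge to $\gamma_w$ as long as the latter stays in $\Omega$. This gives property (a) of Lemma 8.

Next suppose that $F(\gamma_w(1))<1$. By (9), $\gamma_w([0,1])\subset K$. So for small $\varepsilon$ the $g_\varepsilon$-geodesic from $p_\varepsilon$ with velocity $w$ ends in $K$. Since $\exp_{p_\varepsilon}$ is injective, $w/\lambda\in S_\varepsilon$ for all small $\varepsilon$. This gives property (b).

We have contradicted Lemma 8. Hence $g_\varepsilon$ has the required properties for all sufficiently small $\varepsilon$. □

The dependence on the diameter has a more familiar cause, namely the thinness of large hyperbolic simplices; compare the obstructions to barriers in [7].

**Example 1.** Let $K$ be a regular simplex with edge length $D$ in the hyperbolic space $\mathbb H^n$ of curvature $-1$. Its diameter is $D$. We show that the inclusions in (1) force $\lambda\ge(n-1)D/2$.

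In the hyperboloid model, write $p=\sum_{j=0}^n\beta_jq_j$, where the $q_j$ are the vertices and $\beta_j\ge0$. Put $c=\cosh D$, $b=\sum_j\beta_j$ and $d_j=d(p,q_j)$. Then

$$\cosh d_j=cb-(c-1)\beta_j,\qquad\sum_j\beta_j\cosh d_j=1.$$

Choose $i$ with $\beta_i$ smallest. Then $q_i$ is a farthest vertex from $p$, so $d_i\ge D/2$. Moreover,

$$\beta_j\cosh d_j-\beta_i\cosh d_i=(\beta_j-\beta_i)\big(cb-(c-1)(\beta_i+\beta_j)\big)\ge0,$$

so $\beta_i\cosh d_i\le1/(n+1)$.

Since $E$ is symmetric, the geodesic from $q_i$ to $p$ continues in $K$ for a length $t=d_i/\lambda$. The coefficient of $q_i$ at its end point is $(\beta_i\sinh(d_i+t)-\sinh t)/\sinh d_i$, and this must be nonnegative. Hence

$$\sinh t\le\beta_i\sinh(d_i+t)\le\frac{e^t}{n+1}.$$

This gives $e^{2t}\le(n+1)/(n-1)$, so $t\le1/(n-1)$. Therefore $\lambda\ge(n-1)D/2$.

## 5. Estimates for convex functions

In this section we return to the argument by simplices and Jensen's inequality mentioned in [8]. Theorem 1 makes it available with constants that do not deteriorate when the domain becomes thin. We write $\|\cdot\|_E$ for the norm whose unit ball is $E$.

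**Corollary 3.** *Let $M$, $K$, $p$, $E$ and $\lambda$ be as in either version of Theorem 1, and let $q_1,\dots,q_N$ be the vertices of $\Delta$. Let $f:K\to\mathbb R$ be convex and lower semicontinuous, and put $\omega=\max_if(q_i)-f(p)$. Then:*

(i) *$|f(\exp_pv)-f(p)|\le\omega\|v\|_E$ for all $v\in E$;*

(ii) *$|f'(p,v)|\le\omega\|v\|_E$ for all $v\in T_pM$;*

(iii) *$f(p)-\min_Kf\le\lambda\sup_{v\in E}\big(-f'(p,v)\big)\le\lambda\omega$.*

**Proof.** The set $\{f\le f(p)+\omega\}$ is closed and contains the vertices. It also contains every geodesic segment of $K$ whose end points it contains. So it contains $\Delta$, and hence $\exp_p(E)$.

If $\|v\|_E=1$, the function $h(t)=f(\exp_ptv)-f(p)$ is convex on $[-1,1]$, vanishes at $0$, and is at most $\omega$. Thus $|h(t)|\le\omega|t|$, which gives (i) and (ii).

For $q\in K$, let $w$ be the initial velocity of a minimal geodesic $[0,1]\to M$ from $p$ to $q$. Then $w\in\lambda E$, and convexity gives $f(q)\ge f(p)+\lambda f'(p,w/\lambda)$. Together with (ii), this proves (iii). □

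The points $p,q_1,\dots,q_N$ depend only on $K$. With the simplex version, the values of $f$ at $n+2$ fixed points therefore bound the optimality gap at $p$, up to a factor depending only on $n$ and $\sqrt\kappa D$.

## 6. Final remarks

Let $J(n,\Lambda)$ be the infimum of the ratios $\lambda$ for which the inclusions in (1) can be achieved for all $M$ and $K$ with $\sqrt\kappa D\le\Lambda$. For $n\ge2000$ and every $\Lambda>0$ we have shown that

$$\max\Big\{2^{n/20},\ \frac{(n-1)\Lambda}2\Big\}\le J(n,\Lambda)\le A^n(1+\Lambda).$$

In this range, $\log J(n,\Lambda)$ is thus comparable to $n+\log(1+\Lambda)$, with absolute constants. We have not determined the best base of the exponential, nor whether the two losses can multiply in a single example. For simplices our proof gives only $e^{O(n^3)}$ in place of $A^n$.

The proof of Theorem 1 uses the curvature bound only within distance $10D$ of $K$. Consequently, on any complete Riemannian manifold, all convex bodies in a given bounded region satisfy the inclusions in (1) with one common ratio.

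The center $p$ is found by a fixed point argument, and we make no claim about the cost of computing it. Theorem 2 concerns sets that are symmetric about the origin of a tangent space, on specially constructed manifolds. It rules out a ratio polynomial in $n$ for such sets under curvature bounds alone, but not on particular classes of manifolds.
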